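# How Far Can Roots of Unity Improve TensorSketch? Sharp (ε, δ) Bounds at Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

`TensorSketch` (Pham and Pagh, 2013) approximates the degree-$p$ polynomial kernel by convolving $p$ `CountSketch`es. Sharma et al. (2026) replace its signs by fourth roots of unity. Their variance bound shows that dimension $(2^{p+1}-2)/(\varepsilon^2\delta)$ gives error $\varepsilon$ with probability $1-\delta$ on any pair of unit vectors. They ask whether roots of higher order give a better $(\varepsilon,\delta)$ guarantee.

We answer this question for fixed $p$, fully independent hashing, and $\varepsilon,\delta\to0$. With $q$-th roots of unity, the necessary and sufficient dimension is $(K_q+o(1))\binom{p}{\lfloor p/2\rfloor}/(\varepsilon^2\delta)$ for an explicit $K_q$. Real signs and fourth roots tie at $K_2=K_4=2$. Every other order is strictly better, and uniform phases give the smallest constant, $K_\infty\approx1.049$.

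We then show that mixing fourth and eighth roots in a Walsh–Hadamard convolution lowers the dimension to $O(2^p/(p\,\varepsilon^2\delta))$, with the same asymptotic running time and variance bound. This is optimal among convolution sketches. Fix the number $s$ of uniform hashes per coordinate in each factor, and allow any finite abelian group and any centred unit-norm weight distributions. In the same regime, the best dimension is $\Theta\big(2^p/(p\log(2s)\,\varepsilon^2\delta)\big)$, with absolute constants.

## 1 Introduction

The polynomial kernel $\langle\mathbf x,\mathbf y\rangle^p$ is the inner product of the tensors $\mathbf x^{\otimes p},\mathbf y^{\otimes p}\in\mathbb R^{d^p}$. These tensors are too large to store, so one replaces them by random sketches in $\mathbb R^D$. `TensorSketch` (Pagh, 2013; Pham and Pagh, 2013) computes such a sketch in time $O(p(\operatorname{nnz}(\mathbf x)+D\log D))$. On unit vectors its variance is at most $(3^p-1)/D$ (Pham and Pagh, 2025).

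Sharma et al. (2026) draw the signs from $\{\pm1,\pm\mathrm i\}$ and output the real and imaginary parts of the result. This *Complex-to-Real (CtR)* sketch has variance at most $(2^{p+1}-2)/D$. By Chebyshev's inequality, dimension $(2^{p+1}-2)/(\varepsilon^2\delta)$ then suffices for error $\varepsilon$ and failure probability $\delta$. Their first open problem is whether roots of unity of higher order tighten the $(\varepsilon,\delta)$ guarantee. The variance cannot decide this, because it is the same for all orders $q\ge3$.

**Contributions.** We determine the worst-case failure probability when $p$ is fixed, the hashing is fully independent, and $\varepsilon$ and $\delta$ tend to zero at arbitrary rates. Write $B_p=\binom p{\lfloor p/2\rfloor}=\Theta(2^p/\sqrt p)$.

1. *The exact constant for every order* (Theorem 2). With $q$-th roots, the required dimension is $(K_q+o(1))B_p/(\varepsilon^2\delta)$. Chebyshev's inequality therefore loses a factor $\Theta(\sqrt p)$. Changing the order gains a further factor of up to $2/K_\infty\approx1.91$, and no more.
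2. *A better sketch* (Theorem 5). Hashing into $\mathbb Z_2^n$ and using eighth roots in a random number of factors gives dimension $O(2^p/(p\,\varepsilon^2\delta))$. A fixed number $s$ of hashes per coordinate saves another factor $\log(2s)$.
3. *A matching lower bound* (Theorem 6). No convolution sketch (Definition 1) improves on this by more than an absolute constant, even if its group and weight distributions are chosen at random.

In this regime a failure is almost always caused by a single hash collision. The variance adds up collisions of all sizes, whereas the failure probability counts only those larger than $\varepsilon$. Chebyshev's inequality is tight only if an input can make all collisions have size about $\varepsilon$. The variance of the CtR sketch is spread over the $2^p-1$ nonempty subsets of the factors, and an input can tune only about an antichain of these subsets to one size. This is where $B_p$ comes from. Our construction gains more by randomizing the size of a collision over $\Theta(p)$ dyadic scales.

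**Implications of our results.** In the regime above, fourth roots give no first-order gain over real signs. Cube roots save a third of the dimension, and uniform phases save almost half. The constants in Theorems 5 and 6 are not optimized, so their content is the dependence on $p$ and $s$. Our lower bounds use $\varepsilon$ at least exponentially small in $p$, and we make no claim about $p\to\infty$ with $\varepsilon$ and $\delta$ fixed.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 defines the sketches. Section 4 treats `TensorSketch` with $q$-th roots. Section 5 gives the new construction and the lower bound, and Section 6 concludes. Appendix A proves the supporting lemmas.

## 2 Related Work

Kar and Karnick (2012) introduced dense product features for polynomial kernels. Wacker et al. (2023) developed the CtR construction for such features, and Sharma et al. (2026) carried it over to `TensorSketch`. Ahle et al. (2020) obtain dimension polynomial in $p$ by sketching again between multiplications. Their recursive sketches lie outside the class studied here. They also prove an exponential lower bound for real `TensorSketch` (their Appendix A.3). That bound comes from the zero Fourier frequency on the all-ones vector and does not grow like $1/(\varepsilon^2\delta)$.

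For $p=1$ the sketch is `CountSketch` (Charikar et al., 2002), also called feature hashing. Its tails were studied by Kane and Nelson (2014) and determined up to constants by Freksen et al. (2018). Jagadeesan (2019) treats several nonzeros per column. Freksen et al. note that $2/(\varepsilon^2\delta)$ rows suffice. As a hard instance they use one collision on a flat vector with $2/\varepsilon$ nonzeros, and the lower bound in Theorem 2 extends that example. To our knowledge, no earlier work identifies the dependence on $p$ of the $1/(\varepsilon^2\delta)$ term, or its dependence on the phases.

Several of our ingredients are borrowed. Splitting a coordinate into independently hashed copies appears in Dasgupta et al. (2010). Andersson and Karppa (2026) use the Walsh–Hadamard transform to speed up Pagh's algorithm. Pigeonholing over scales is a standard step in sparsity lower bounds (Nelson and Nguyễn, 2013; Li and Liu, 2022). Our counting along chains follows the ideas of Erdős (1945) and Lubell (1966).

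## 3 Preliminaries

**Notation.** Inputs $\mathbf x,\mathbf y\in\mathbb R^d$ are unit vectors, and $\rho=\langle\mathbf x,\mathbf y\rangle$. We take $\varepsilon\in(0,1)$ and put $\lambda=D\varepsilon^2$. We write $[n]=\{1,\dots,n\}$ and use $0^0=1$. The letter $C$ denotes constants that depend only on $p$ and $s$.

**Definition 1 (Convolution sketch).** A *design* with sparsity $s$ consists of a finite abelian group $G$ of order $m$ and mean-zero distributions $\nu_1,\dots,\nu_p$ on the unit sphere of $\mathbb C^s$.

A *slot* over the coordinate $a\in[d]$ is a pair $\alpha=(a,r)$ with $r\in[s]$, and we write $x_\alpha=x_a$. For each $j\in[p]$ and $a\in[d]$, draw a weight vector $(w_j(a,r))_{r\in[s]}\sim\nu_j$. For each $j$ and each slot $\alpha$, draw $h_j(\alpha)$ uniformly from $G$. All these draws are independent. Define
$$
\mathbf C_j\mathbf x=\sum_\alpha x_\alpha w_j(\alpha)\,\mathbf e_{h_j(\alpha)}\in\mathbb C^G,\qquad
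\Phi(\mathbf x)=\mathbf C_1\mathbf x*\dots*\mathbf C_p\mathbf x,
$$
where $*$ is convolution on $G$. The estimator is
$$
\widehat k(\mathbf x,\mathbf y)=\operatorname{Re}\sum_{g\in G}\Phi(\mathbf x)_g\overline{\Phi(\mathbf y)_g}.
$$
It is an inner product in $\mathbb R^D$, where $D=2m$, or $D=m$ if all weights are real. A *convolution sketch* may first choose its design at random, with $D$ and $s$ held fixed.

**Definition 2 (`TensorSketch` with $q$-th roots).** Take $s=1$, $G=\mathbb Z_m$, and every $\nu_j$ uniform on the $q$-th roots of unity, where $q\ge2$. For $q=\infty$, take the uniform distribution on the circle. The case $q=2$ is real `TensorSketch`, and $q=4$ is the sketch of Sharma et al. (2026).

**Definition 3 (Failure probability).** For a given sketch, let
$$
\mathrm{Fail}(\varepsilon)=\sup_{d,\mathbf x,\mathbf y}\Pr\big[\,|\widehat k(\mathbf x,\mathbf y)-\rho^p|>\varepsilon\,\big].
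$$

**Definition 4 (Collision patterns).** A *pattern* $T$ of *level* $k\ge1$ consists of a set $S\subseteq[p]$ of size $k$ and, for each $j\in S$, an unordered pair of distinct slots. An *orientation* $o$ of $T$ orders each pair as $(\alpha_j,\beta_j)$. The *opposite* orientation $\bar o$ reverses every pair. Put
$$
c_o=\rho^{p-k}\prod_{j\in S}x_{\alpha_j}y_{\beta_j},\qquad
W_o=\prod_{j\in S}w_j(\alpha_j)\overline{w_j(\beta_j)},\qquad
H_o=\sum_{j\in S}\big(h_j(\alpha_j)-h_j(\beta_j)\big),
$$
and
$$
E_T=\operatorname{Re}\sum_o c_oW_o\mathbf 1[H_o=0],\qquad A_T=\sum_o|c_o|,\qquad \Lambda(t)=\sum_T\Pr[\,|E_T|>t\,].
$$
The pattern is *active* if $H_o=0$ for some orientation $o$.

Expand the convolutions in $\widehat k$. A factor $j$ in which the two slots coincide contributes $\sum_\alpha x_\alpha y_\alpha|w_j(\alpha)|^2=\rho$. Therefore
$$
\widehat k(\mathbf x,\mathbf y)-\rho^p=\sum_TE_T,\qquad |E_T|\le A_T,\qquad \sum_TA_T^2\le2^p(1+s^2)^p, \tag{1}
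$$
where the last bound follows from Cauchy–Schwarz.

Now fix the design. Each $H_o$ is uniform on $G$. If $T\ne T'$, then one of the two patterns uses a hash value that the other does not, with coefficient $\pm1$. So $H_o$ and $H_{o'}$ are independent for all orientations $o$ of $T$ and $o'$ of $T'$. Hence
$$
\Pr[T\text{ active}]\le 2^p/m,\qquad \Pr[T\text{ and }T'\text{ active}]\le4^p/m^2 . \tag{2}
$$

## 4 `TensorSketch` with Higher-Order Roots of Unity

| Sketch | $\varepsilon^2\delta\cdot D$ | $p=2$ | $p=4$ | $p=10$ |
|---|---|---|---|---|
| Fourth roots, Chebyshev bound from Sharma et al. (2026) | $2^{p+1}-2$ | 6 | 30 | 2046 |
| Real signs or fourth roots | $2B_p$ | 4 | 12 | 504 |
| Eighth roots | $\frac32B_p$ | 3 | 9 | 378 |
| Cube or sixth roots | $\frac43B_p$ | 2.67 | 8 | 336 |
| Uniform phases | $K_\infty B_p$ | 2.10 | 6.29 | 264.4 |
| Best convolution sketch with sparsity $s$ | $\Theta\big(\frac{2^p}{p\log(2s)}\big)$ | | | |

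*Table 1: Sketch dimension for fixed $p,s$ as $\varepsilon,\delta\to0$. The first row is an upper bound. The other rows are necessary and sufficient. The numbers are evaluations of the formulas.*

We first reduce the failure probability to the expected number of large collisions. The lemmas of this section are proved in Appendix A.

**Lemma 1.** *For every convolution sketch, all unit $\mathbf x,\mathbf y$, all $\eta\in(0,1)$ and $\lambda\ge1$,*
$$
\Lambda((1+\eta)\varepsilon)-C\eta^{-4}\lambda^{-4/3}\;\le\;\Pr\big[|\widehat k-\rho^p|>\varepsilon\big]\;\le\;\Lambda((1-\eta)\varepsilon)+C\eta^{-4}\lambda^{-4/3}.
$$

Let $\xi$ be a uniform $q$-th root of unity, and define
$$
F_q(z)=\Pr[\,z(\operatorname{Re}\xi)^2>1\,],\qquad \kappa_q=\sup_{z>0}\frac{F_q(z)}z .
$$
Set $K_2=2\kappa_2=2$, and $K_q=4\kappa_q$ for $3\le q\le\infty$.

**Theorem 2.** *Fix $p\ge1$ and $2\le q\le\infty$. As $\varepsilon\to0$ and $D\varepsilon^2\to\infty$, `TensorSketch` with $q$-th roots satisfies*
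$$
\mathrm{Fail}(\varepsilon)=(K_q+o(1))\,\frac{B_p}{D\varepsilon^2}.
$$
*If we assume only that $D\varepsilon^2\to\infty$, then $\mathrm{Fail}(\varepsilon)\le(2K_q+o(1))B_p/(D\varepsilon^2)$.*

*Proof.* Let $o$ and $o'\notin\{o,\bar o\}$ be orientations of the same pattern. Then $H_o=H'+H''$ and $H_{o'}=H'-H''$, where $H',H''$ are independent and uniform on $\mathbb Z_m$. Both vanish only if $2H'=0$ and $H''=H'$, which has probability at most $2/m^2$.

We also have $H_{\bar o}=-H_o$ and $W_{\bar o}=\overline{W_o}$. So, outside an event of probability $C/m^2$,
$$
\mathbf 1[|E_T|>t]=\tfrac12\sum_o\mathbf 1[H_o=0]\;\mathbf 1\big[\,|c_o+c_{\bar o}|\,|\operatorname{Re}W_o|>t\,\big].
$$
Both sides are at most $2^p$. Both vanish unless $A_T>t$, and by (1) at most $C/t^2$ patterns have $A_T>t$. The weight $W_o$ is a uniform $q$-th root of unity, independent of $H_o$. Taking expectations and summing over $T$ gives
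$$
\Big|\Lambda(t)-\frac{2\Psi(t)}{mt^2}\Big|\le\frac C{m^2t^2},\qquad
\Psi(t):=\frac{t^2}4\sum_T\sum_oF_q\Big(\frac{(c_o+c_{\bar o})^2}{t^2}\Big). \tag{3}
$$

We claim that $\sup_{d,\mathbf x,\mathbf y}\Psi(t)\to\kappa_qB_p$ as $t\to0$. The upper bound is Lemma 3 below.

For the lower bound, fix $z>1$, and put $k=\lceil p/2\rceil$ and $n=\lfloor(2/(t\sqrt z))^{1/k}\rfloor$. Let $\mathbf x=\mathbf y$ have $n$ entries, all equal to $n^{-1/2}$. There are $B_p(n(n-1))^k$ orientations of level $k$, and each has $c_o+c_{\bar o}=2n^{-k}\ge t\sqrt z$. Thus
$$
\Psi(t)\ge\tfrac{t^2}4B_p\,(n(n-1))^kF_q(z)\longrightarrow B_pF_q(z)/z .
$$
Taking the supremum over $z$ proves the claim.

Now insert (3) into Lemma 1 with $t=(1\pm\eta)\varepsilon$ and multiply by $\lambda$. For fixed $\eta$, the error terms tend to zero as $\lambda\to\infty$. Since $K_q=2\kappa_qD/m$, letting $\eta\to0$ gives the first statement. The second follows in the same way from the second bound in Lemma 3. ∎

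The main work is to show that no pair of inputs is asymptotically worse than the flat vector.

**Lemma 3.** *For fixed $p$ and $q$, we have $\limsup_{t\to0}\sup_{d,\mathbf x,\mathbf y}\Psi(t)\le\kappa_qB_p$. Moreover, $\Psi(t)\le2\kappa_qB_p$ for every $t>0$.*

The next lemma compares the orders.

**Lemma 4.** *For finite $q$, let $r=q$ if $q$ is odd and $r=q/2$ if $q$ is even. Then*
$$
\kappa_q=\max_{0\le j<r/2}\frac{2j+1}r\cos^2\frac{j\pi}r,\qquad
\kappa_\infty=\max_{0\le\phi\le\pi/2}\frac{2\phi}\pi\cos^2\phi\approx0.2623 .
$$
*Consequently $K_2=K_4=2$, and $K_\infty\le K_q<2$ for every other $q$. Also $K_q\to K_\infty\approx1.049$ as $q\to\infty$.*

**Remark.** With fourth roots, a collision of phase $\xi$ has $|\operatorname{Re}\xi|\in\{0,1\}$, so it has either no effect or its full effect. Other orders $q\ge3$ spread the same variance over several sizes. An input cannot place all of these sizes just above $\varepsilon$.

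## 5 Optimal Convolution Sketches

In $\mathbb Z_m$, a collision typically involves one pair of opposite orientations and carries a single cosine. In $\mathbb Z_2^n$, all orientations of a pattern collide together. For $\mathbf x=\mathbf y$, a collision of level $k$ then carries a product of $k$ cosines, and the choice of phases can change its size by an exponential factor.

**Definition 5 (Mixed-root `TensorSketch`).** Let $G=\mathbb Z_2^n$, $D=2^{n+1}$ and $L=1+\lfloor\log_2s\rfloor$. Draw $\gamma$ uniformly from $[0,1]$ and, independently, $\ell$ uniformly from $\{0,\dots,L-1\}$.

- Each factor independently uses eighth roots of unity with probability $\gamma$, and fourth roots otherwise.
- The first $2^\ell$ entries of each weight vector are independent uniform roots of that order, multiplied by $2^{-\ell/2}$. The other entries are zero.

For $s=1$, this is an ordinary complex `CountSketch` in each factor.

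**Theorem 5.** *Mixed-root `TensorSketch` is unbiased, has variance at most $(2^{p+1}-2)/D$ on unit vectors, and can be computed in time $O(p(s\operatorname{nnz}(\mathbf x)+D\log D))$. For fixed $p$ and $s$, as $D\varepsilon^2\to\infty$,*
$$
\mathrm{Fail}(\varepsilon)\le(48+o(1))\,\frac{2^p}{(p+1)\,L\,D\varepsilon^2}.
$$

*Proof.* The running time follows from the fast Walsh–Hadamard transform.

Only patterns whose slots have nonzero weight contribute to the error. Suppose the $j$-th pair of such a pattern lies over the coordinates $a_j,b_j$, and put $u_j=x_{a_j}y_{b_j}$ and $v_j=x_{b_j}y_{a_j}$. All orientations have the same hash sum $H_T$, so
$$
E_T=\mathbf 1[H_T=0]\,\rho^{p-k}\operatorname{Re}Z_T,\qquad Z_T=\prod_{j\in S}2^{-\ell}\big(u_j\xi_j+v_j\overline{\xi_j}\big).
$$
Given the design, the $\xi_j$ are independent uniform roots of the chosen orders. In the estimates below, we bound each sum over unordered pairs of slots by $4^\ell/2$ times the sum over all $(a_j,b_j)\in[d]^2$.

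**Expectation and variance.** Fix the design. Each $E_T$ is real-linear in each of its phases, so the $E_T$ are centred and orthogonal. We have $\mathbb E|u\xi+v\bar\xi|^2=u^2+v^2$ and $\sum_{a,b}(u^2+v^2)/2=1$. The variance is therefore at most $\frac1m\sum_{k\ge1}\binom pk=(2^{p+1}-2)/D$. The conditional mean is $\rho^p$ for every design, so both conclusions survive averaging over the design.

**Change of measure.** We have $|u\xi+v\bar\xi|^2=u^2+v^2+2uv\operatorname{Re}(\xi^2)$. Call factor $j$ *muted* if $\operatorname{Re}(\xi_j^2)=0$. Given $\gamma$, the factors are muted independently with probability $\gamma/2$. In an unmuted factor, $\operatorname{Re}(\xi_j^2)$ is a fair sign. Hence $\rho^{2(p-k)}|Z_T|^2/t^2$ has the distribution of
$$
z=\frac{\rho^{2(p-k)}}{t^2\,4^{\ell k}}\prod_{j\in S}(u_j^2+v_j^2)\prod_{j\text{ unmuted}}X_j,\qquad
X_j=\frac{(|u_j|+\zeta_j|v_j|)^2}{u_j^2+v_j^2}\in[0,2],
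$$
where the $\zeta_j$ are independent fair signs. Pairs with $u_j=v_j=0$ contribute nothing and are omitted.

Let $\varphi(z)=1/z$ for $z>1$ and $\varphi(z)=0$ otherwise, so that $\mathbf 1[z>1]=z\varphi(z)$. Each $X_j$ has mean one, and $z$ does not involve the muted $X_j$. We may therefore multiply by the muted $X_j$ without changing the expectation. This gives
$$
\Lambda(t)\le\frac1{mt^2}\sum_{k=1}^p\binom pk\rho^{2(p-k)}\,\mathbb E^*\varphi(z). \tag{4}
$$
Under $\mathbb E^*$, the $k$ triples $(a_j,b_j,\zeta_j)$ are independent, and $(a,b,\zeta)$ has probability $(|u|+\zeta|v|)^2/4$. The triples are independent of $\ell$ and of the muting, whose distributions are unchanged.

Call a triple *bad* if $X<3/2$. If $\zeta=1$, this forces $(|u|+|v|)^2<3(|u|-|v|)^2$. Adding all triples with $\zeta=-1$, the probability of a bad triple is at most
$$
\Big(\frac34+\frac14\Big)\sum_{a,b}(u-v)^2=2(1-\rho^2).
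$$

**Anti-concentration.** Generate the muting by giving the $k$ factors independent uniform labels in $[0,1]$ and muting those with label below $\gamma/2$. The number $M$ of muted factors is independent of the ranking of the labels. For every $i$,
$$
\Pr[M=i]\le2\int_0^1\binom ki\theta^i(1-\theta)^{k-i}\,d\theta=\frac2{k+1}.
$$

Condition on the ranking and on the triples, and suppose that $J$ triples are bad. Then $z$ is a function $z(\ell,M)=4^{-\ell k}z(0,M)$. Decreasing $M$ by one multiplies $z$ by one of the $X_j$. So $\{0,\dots,k\}$ splits into at most $J+1$ intervals, inside which these multipliers lie in $[3/2,2]$.

On one such interval, either $z$ is always zero, or $z(0,M)$ varies by a factor of at most $2^k$. Changing $\ell$ rescales $z$ by at least $4^k$. In the nonzero case, the values $z(\ell,M)$, for all $\ell$ and all $M$ in the interval, therefore differ pairwise by factors of at least $3/2$. The sum of $\varphi$ over them is at most $\sum_{i\ge0}(2/3)^i=3$. Thus
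$$
\mathbb E^*\varphi(z)\le\frac{6(1+\mathbb E^*J)}{(k+1)L}\le\frac6L\Big(\frac1{k+1}+2(1-\rho^2)\Big).
$$

We have $\sum_k\binom pk/(k+1)\le2^{p+1}/(p+1)$. The function $(1-\rho^2)(1+\rho^2)^p$ is largest at $1-\rho^2=2/(p+1)$, where it is at most $2^p/(p+1)$. Substituting into (4) gives
$$
\Lambda(t)\le\frac{24\cdot2^p}{(p+1)Lmt^2}.
$$
Since $m=D/2$, Lemma 1 completes the proof. ∎

**Remark.** Changing the group alone is not enough. Take $G=\mathbb Z_2^n$, $s=1$ and fourth roots only, and let $\mathbf x=\mathbf y$ be flat on $N$ coordinates. A pattern of level $k=\lceil p/2\rceil$ then has $|E_T|=(2/N)^k$ with probability $2^{-k}/m$. There are $B_p\binom N2^k$ such patterns. Tuning $N$ as in Theorem 2 gives $\mathrm{Fail}(\varepsilon)\ge(2-o(1))B_p/(D\varepsilon^2)$ as $\varepsilon\to0$ and $D\varepsilon^2\to\infty$.

We now show that Theorem 5 is optimal. The reason is that no design can spread its collisions over more than $O(p\log(2s))$ relevant scales.

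**Theorem 6.** *For all $p,s\ge1$ there are $\varepsilon_0,\lambda_0>0$, depending only on $p$ and $s$, with the following property. If $\varepsilon\le\varepsilon_0$ and $D\varepsilon^2\ge\lambda_0$, then every convolution sketch with sparsity $s$ and dimension $D$ satisfies*
$$
\mathrm{Fail}(\varepsilon)\ge10^{-5}\,\frac{2^p}{p\log_2(2s)\,D\varepsilon^2}.
$$

*Proof.* Let $\mathbf x=\mathbf y$ have $p$ *large* entries equal to $(p+1)^{-1/2}$ and $n$ *small* entries equal to $((p+1)n)^{-1/2}$. We choose $n$ at the end. Fix a small coordinate $a_0$, and let $\mathcal T$ be the set of patterns such that:

- the level $k$ lies in $[p/2,\;p/2+\sqrt p]$;
- exactly one of the $2k$ slots lies over $a_0$, and all the others lie over large coordinates;
- the two slots of each pair lie over different coordinates.

For $T\in\mathcal T$, put
$$
Y_T=\sum_oW_o\mathbf 1[H_o=0],\qquad \Gamma_T=(p+1)^{-k}|Y_T|.
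$$
The sum $Y_T$ is real, because opposite orientations give conjugate terms. We have $|E_T|=\Gamma_T/\sqrt n$, and the distribution of $\Gamma_T$ depends on neither $n$ nor $a_0$.

**Second moment.** Fix the design, the set $S$ and the coordinates under the pairs. We sum
$$
\mathbb EY_T^2=\sum_{o,o'}\mathbb E\big[W_o\overline{W_{o'}}\big]\,\Pr[H_o=H_{o'}=0]
$$
over the $s^{2k}$ choices of slots. The probability does not depend on this choice, and the sum of $\mathbb E[W_o\overline{W_{o'}}]$ factors over $j\in S$. The $j$-th factor equals $1$ if $o$ and $o'$ agree at $j$. Otherwise it equals $\big|\sum_r\mathbb E[w_j(a,r)^2]\big|^2\ge0$. Keeping only the terms $o=o'$ shows that the total is at least $2^k/m$.

Since $\Pr[Y_T\ne0]\le2^k/m$, the values $|Y_T|\le s^{-p}/2$ contribute at most $2^k/(4m)$ to this total. Also $|Y_T|\le2^k$. All other values of $Y_T$ therefore have $\Gamma_T\in(g_-,g_+]$, where
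$$
g_-=\tfrac12s^{-p}(p+1)^{-p/2-\sqrt p},\qquad g_+=2^p(p+1)^{-p/2}.
$$

At level $k$ there are $\binom pk\,kp\binom p2^{k-1}$ choices of $S$ and of the coordinates. Hence
$$
\sum_{T\in\mathcal T}\mathbb E\big[\Gamma_T^2\,\mathbf 1[g_-<\Gamma_T\le g_+]\big]
\ge\frac3{4m}\sum_k\binom pk\frac{2kp}{(p+1)^2}\Big(\frac{p(p-1)}{(p+1)^2}\Big)^{k-1}
\ge\frac{c_0\,2^p}D, \tag{5}
$$
with $c_0=9/(128e^3)$. For the last step, $2kp/(p+1)^2\ge1/4$, the power is at least $e^{-3}$ because $k\le p$, and $m\le D$. By Chebyshev's inequality and symmetry, the allowed levels carry at least $3/8$ of the binomial distribution.

**Choosing the scale.** The interval $(g_-,g_+]$ does not depend on the design, so (5) also holds for a random design. Cover it by the intervals $(g_i,2g_i]$, where $g_i=2^ig_-$ and $0\le i<N$, with
$$
N=\big\lceil 1+p\log_2(2s)+\sqrt p\,\log_2(p+1)\big\rceil\le5p\log_2(2s).
$$
By (5), some $i$ satisfies
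$$
g_i^2\sum_{T\in\mathcal T}\Pr[\Gamma_T>g_i]\ge\frac{c_0\,2^p}{4ND}.
$$

Put $\varepsilon_0=g_-/2$, and take $n=\lfloor g_i^2/(4\varepsilon^2)\rfloor\ge g_i^2/(8\varepsilon^2)$. Then $\Gamma_T>g_i$ implies $|E_T|>2\varepsilon$. The families $\mathcal T$ belonging to the $n$ small coordinates are disjoint, so
$$
\Lambda(2\varepsilon)\ge\frac{c_0\,2^p}{32N\lambda}.
$$
Apply Lemma 1 with $\eta=1/2$. For large enough $\lambda_0$, its error term is at most half of this bound. The theorem follows because $c_0/320>10^{-5}$. ∎

These estimates determine the smallest possible dimension.

**Corollary 7.** *Fix $p$, $q$ and $s$, and let $\varepsilon,\delta\to0$.*

*(a) The least $D$ for which `TensorSketch` with $q$-th roots has $\mathrm{Fail}(\varepsilon)\le\delta$ is $(K_q+o(1))B_p/(\varepsilon^2\delta)$.*

*(b) The least $D$ for which some convolution sketch with sparsity $s$ has $\mathrm{Fail}(\varepsilon)\le\delta$ eventually lies between $10^{-5}$ and $200$ times $2^p/(p\log_2(2s)\,\varepsilon^2\delta)$.*

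*Proof.* The upper bounds follow from Theorems 2 and 5. In (b) we round $D$ up to a power of two and use $L\ge\frac12\log_2(2s)$. The lower bounds follow from Theorems 2 and 6 once we show that $\mathrm{Fail}(\varepsilon)\le\delta$ forces $D\varepsilon^2\to\infty$.

The sketched Gram matrix of $D+1$ orthonormal inputs is singular. It therefore differs from the identity by at least $1/(D+1)$ in some entry. So $\mathrm{Fail}(\varepsilon)\ge(D+1)^{-2}$ whenever $\varepsilon<1/(D+1)$, and hence $D\to\infty$.

Suppose that $D\varepsilon^2\le\lambda_1$ along a subsequence, where we may take the constant $\lambda_1$ as large as we like. Put $\varepsilon'=\sqrt{\lambda_1/D}$, so that $\varepsilon'\ge\varepsilon$ and $\varepsilon'\to0$. By Theorem 6, $\mathrm{Fail}(\varepsilon)\ge\mathrm{Fail}(\varepsilon')$ stays bounded away from zero. This contradicts $\delta\to0$. ∎

## 6 Conclusion

At fixed degree and small $\varepsilon$ and $\delta$, higher-order roots of unity do improve `TensorSketch`. With cyclic convolution, the largest gain over fourth roots is a factor of about $1.91$. With Walsh–Hadamard convolution and mixed orders, the gain is $\Theta(\sqrt p)$. No convolution sketch with one hash per coordinate does better by more than a constant factor.

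Two questions remain. The first is to find bounds that are uniform in $p$, $\varepsilon$ and $\delta$. The second is whether Theorem 6 still holds when the hashes or weights of a coordinate may be dependent across factors, beyond their shared design.

## References

- T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020. arXiv:1909.01410.
- J. Andersson and M. Karppa. Engineering compressed matrix multiplication with the fast Walsh–Hadamard transform. arXiv:2601.09477, 2026.
- M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- A. Dasgupta, R. Kumar and T. Sarlós. A sparse Johnson–Lindenstrauss transform. *STOC*, 2010.
- P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.
- C. B. Freksen, L. Kamma and K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018. arXiv:1805.08539.
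- M. Jagadeesan. Understanding sparse JL for feature hashing. *NeurIPS*, 2019. arXiv:1903.03605.
- D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM*, 2014.
- P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
- Y. Li and M. Liu. Lower bounds for sparse oblivious subspace embeddings. *PODS*, 2022.
- D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1966.
- J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
- R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 2013.
- N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.
- N. Pham and R. Pagh. Tensor Sketch: fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025.
- A. Sharma, M. A. Khan, R. Pratap and K. Kang. Improving TensorSketch using complex random variables. *UAI*, 2026. arXiv:2608.10523.
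- J. Wacker, R. Ohana and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. *AISTATS*, 2023. arXiv:2202.02031.

## Appendix A: Proofs of the Lemmas in Section 4

### A.1 Proof of Lemma 1

It suffices to treat a fixed design and then average. Put $\theta=\lambda^{-1/6}\le1$. Call a pattern *large* if $A_T>\theta\varepsilon$, and let $R$ be the sum of $E_T$ over all other patterns.

**Large patterns.** By (1), there are at most $C/(\theta\varepsilon)^2$ large patterns. By (2),
$$
\sum_{T\ne T'\text{ large}}\Pr[T\text{ and }T'\text{ active}]\le\frac C{\theta^4\varepsilon^4m^2}\le C\lambda^{-4/3}. \tag{6}
$$

**The remainder.** Expand $\mathbb ER^4$ over quadruples $(T_1,\dots,T_4)$. By (1) and (2), the quadruples of four equal patterns contribute at most $(2^p/m)\sum A_T^4\le C\theta^2\varepsilon^2/m$, where the sum is over patterns that are not large. Every other quadruple contributes at most $4^pm^{-2}\prod_iA_{T_i}$ in absolute value.

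Suppose that, in some factor $j$, exactly one of the slots of the quadruple, counted with multiplicity, lies over a coordinate $a$. Then $\prod_iE_{T_i}$ is real-linear in the centred vector $w_j(a,\cdot)$, so its expectation is zero.

For the remaining quadruples, put $z_a=\max(|x_a|,|y_a|)$, so that $z_a\le1$ and $\sum_az_a^2\le2$. The number $A_T$ is at most $2^p$ times the product of $z_a$ over the slots of $T$. In each factor, partition the at most eight slots of the quadruple by their coordinate. There are at most $C$ possible choices of the four sets $S$ and of these partitions. Every block has size $b\ge2$, and summing over its slots gives at most $s^b\sum_az_a^b\le2s^b$. The sum of $\prod_iA_{T_i}$ over the remaining quadruples is thus at most $C$.

Markov's inequality now gives
$$
\Pr[|R|>\eta\varepsilon]\le\frac C{\eta^4\varepsilon^4}\Big(\frac{\theta^2\varepsilon^2}m+\frac1{m^2}\Big)\le C\eta^{-4}\lambda^{-4/3}. \tag{7}
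$$

**Combining the bounds.** By (6) and (7), outside an event of probability $C\eta^{-4}\lambda^{-4/3}$, at most one large pattern is active and $|R|\le\eta\varepsilon$. In that case an error above $\varepsilon$ requires some $|E_T|>(1-\eta)\varepsilon$. A union bound gives the upper estimate.

Conversely, a pattern with $|E_T|>(1+\eta)\varepsilon$ is large and active. Outside the same event, it forces an error above $\varepsilon$. By Bonferroni's inequality and (6), such a pattern exists with probability at least $\Lambda((1+\eta)\varepsilon)-C\lambda^{-4/3}$. ∎

### A.2 Proof of Lemma 3

Write $F=F_q$ and $\kappa=\kappa_q$. We use only that $F$ vanishes on $[0,1]$, that $0\le F(z)\le\min(1,\kappa z)$, and that $\kappa\ge1/4$, which follows from Lemma 4.

We need two elementary inequalities. The first is
$$
\binom nl\theta^l(1-\theta)^{n-l}\le\frac12\qquad(0<l<n,\ 0\le\theta\le1). \tag{8}
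$$
Indeed, the two neighbouring binomial probabilities have product at least a quarter of the square of the left side. Their sum is therefore at least the left side. The second is
$$
(9/5)^p\le2B_p. \tag{9}
$$
This holds for $p\le4$ by inspection, and $B_{p+2}/B_p\ge10/3>(9/5)^2$ for $p\ge3$.

**Step 1: Sequences of steps.** A *step* is an ordered pair $(a,b)$ with $a\ne b$. It has values $u=x_ay_b$ and $v=x_by_a$, and *mass* $u^2$. The total mass of all steps is $1-\sigma$, where $\sigma=\sum_ax_a^2y_a^2$.

For a sequence $\pi$ of $k$ steps, put $U=\prod u$ and $V=\prod v$, and call $U^2$ its mass. Reversing every step exchanges $U$ and $V$. We may therefore insert the factor $2U^2/(U^2+V^2)$ into the sum that defines $\Psi$. This gives
$$
\Psi(t)=\sum_{k=1}^p\binom pk\sum_{\pi}U^2f(\pi),\qquad
f(\pi)=\frac{t^2\,F\big(\rho^{2(p-k)}(U+V)^2/t^2\big)}{2(U^2+V^2)},
$$
where the inner sum is over sequences of $k$ steps with $U\ne0$. The function $f$ does not depend on the order of the steps, and
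$$
f\le\kappa\rho^{2(p-k)}\le\kappa,\qquad f\le\frac{t^2}{2(U^2+V^2)},\qquad f=0\ \text{ unless }|U+V|>t. \tag{10}
$$

**Step 2: Separating scales.** Fix an integer $N\ge2$. We discard three kinds of sequences, at a total cost of at most $C/N$.

- Those with $|U|>Nt$. They have $f\le1/(2N^2)$.
- Those with $|U|<t/N$. If $f>0$, then $|V|>t/2$. Since $\sum_\pi V^2\le1$, there are at most $4/t^2$ such sequences of each length, and their total mass is at most $4/N^2$.
- Those containing a step in a gap, chosen as follows. Put $\omega_0=1$ and $\omega_{i+1}=\omega_i^p/(2N^2)$. For some $i<N$, the steps with $|u|\in(\omega_{i+1},\omega_i]$ have total mass at most $1/N$. These steps form the gap.

Write $\omega=\omega_i$. Call a step *heavy* if $|u|>\omega$ and *light* if $|u|\le\omega^p/(2N^2)$. Let $\mu_H$ and $\mu_L$ be the total masses of the heavy and light steps, so that $\mu_H+\mu_L\le1-\sigma$.

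In every remaining sequence, the product of $|u|$ over the light steps lies in
$$
I=[\,t/N,\;Nt/\omega^p\,].
$$
Assume $t<\omega_N^p/N$, a threshold that does not depend on the inputs. Then $1\notin I$, so every remaining sequence contains a light step. If $\mu_L=0$, nothing remains.

Otherwise, draw light steps independently with probabilities $u^2/\mu_L$. Let $P_l$ be the probability that the product of the first $l$ values of $|u|$ lies in $I$. One further light step takes any point of $I$ below $t/N$. These events are therefore disjoint, and $\sum_{l\ge1}P_l\le1$.

Fix $l\ge1$ light steps, and draw heavy steps independently with probabilities $u^2/\mu_H$. Let $f_i$ be the value of $f$ on the $l$ light steps followed by the first $i$ heavy steps. Put
$$
Q=\sum_{i=0}^{p-l}\binom p{l+i}\binom{l+i}l\mu_L^l\,\mu_H^i\,f_i , \tag{11}
$$
keeping only the term $i=0$ if $\mu_H=0$. Group the remaining sequences by their light steps. Their contribution to $\Psi(t)$ is then at most $\sum_lP_l\cdot\sup Q$, where the supremum is over $l$ and all choices of steps. It is enough to prove that $Q\le\kappa B_p$ always holds.

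**Step 3: Bounding $Q$.** Put $\tau=1-\rho^2+\sigma$.

*Case $\tau\ge1/5$.* The first bound in (10) gives
$$
Q\le\kappa\binom pl\mu_L^l(\mu_H+\rho^2)^{p-l}.
$$
For $l=p$, this is at most $\kappa$. For $l<p$, note that $\mu_L+\mu_H+\rho^2\le2-\tau\le9/5$. Then (8) and (9) give $Q\le\frac\kappa2(9/5)^p\le\kappa B_p$.

*Case $\tau<1/5$.* Lagrange's identity gives $(u-v)^2\le1-\rho^2$. Also $2uv=2(x_ay_a)(x_by_b)\le\sigma$. So every step satisfies $u^2+v^2\le\tau$.

Every coefficient in (11) is at most $B_p$. By (8), the coefficients with $i\ge1$ are at most $B_p/2$. Assume $Q>0$, and let $i$ be the last index with $f_i>0$. If $i=0$, then $Q\le\kappa B_p$.

Otherwise take $1\le n\le i$. Let $U',V'$ be the products belonging to $f_{i-n}$, and let $U'',V''$ be the products over the next $n$ steps. By (10) and Cauchy–Schwarz,
$$
t^2<(U'U''+V'V'')^2\le(U'^2+V'^2)(U''^2+V''^2)\le(U'^2+V'^2)\,\tau^n .
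$$
The second bound in (10) now gives $f_{i-n}\le\tau^n/2\le2\kappa\,5^{-n}$. Hence
$$
Q\le\kappa B_p\Big(\frac12+2\sum_{n\ge1}5^{-n}\Big)=\kappa B_p .
$$

We have shown that $\Psi(t)\le\kappa B_p+C/N$ for all small $t$, uniformly in the inputs. Letting $N\to\infty$ proves the first statement.

**The bound for every $t$.** If $\tau\ge1/5$, then (9) and (10) give $\Psi(t)\le\kappa(2-\tau)^p\le2\kappa B_p$.

If $\tau<1/5$, draw $p$ steps independently with probabilities $u^2/(1-\sigma)$, and let $f_k$ be the value of $f$ on the first $k$ of them. Then $\Psi(t)\le B_p\,\mathbb E\sum_kf_k$. The argument above bounds the last nonzero term by $\kappa$ and the sum of the earlier terms by $\kappa/2$. ∎

### A.3 Proof of Lemma 4

By definition, $\kappa_q=\sup_{0<c<1}c^2\Pr[|\operatorname{Re}\xi|>c]$. For finite $q$, the variable $|\operatorname{Re}\xi|$ has the distribution of $|\cos(j\pi/r)|$ with $j$ uniform modulo $r$. Letting $c$ increase to each atom gives the formula for $\kappa_q$.

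For $q=\infty$, put $c=\cos\phi$. The maximum is attained at the solution $\phi_*\approx0.6533$ of $2\phi\tan\phi=1$, and it equals $\kappa_\infty\approx0.2623$.

For $r=1,\dots,5$, the formula gives
$$
\kappa_q=1,\quad\tfrac12,\quad\tfrac13,\quad\tfrac38,\quad\tfrac35\cos^2\tfrac\pi5\approx0.393 .
$$
The values $r=1$ and $r=2$ occur only for $q=2$ and $q=4$. For $r\ge6$, the formula gives $\kappa_q\le\kappa_\infty+1/r<1/2$.

It remains to show that $\kappa_q\ge\kappa_\infty$ for $r\ge6$. Choose $j$ such that $j\pi/r=\phi_*+\Delta$ with $|\Delta|\le\pi/(2r)<0.3$. Then
$$
\kappa_q\ge\frac2\pi\Big(\phi_*+\Delta+\frac\pi{2r}\Big)\cos^2(\phi_*+\Delta).
$$
If $\Delta\le0$, the right side is at least $\kappa_\infty$. If $\Delta>0$, it is at least $\frac2\pi(\phi_*+2\Delta)\cos^2(\phi_*+\Delta)$. This function of $\Delta$ is log-concave on $[0,0.3]$. It equals $\kappa_\infty$ at $0$ and exceeds $0.267$ at $0.3$, so it is at least $\kappa_\infty$ on the whole interval. ∎
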